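# How Many Iterations are Necessary and Sufficient for Semiparametric Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient semiparametric estimates are often computed by a few Newton–Raphson steps on the profile likelihood, with numerical derivatives. Suppose that the initial estimate has rate $n^{-\psi}$ and the nuisance estimate has rate $n^{-r}$, $1/4<r\le1/2$. Cheng (2010) bounded the distance from the $k$-th iterate to the maximum likelihood estimate by a negative power of $n$ whose exponent grows by a factor of at most $3/2$ per step and stops at $r+1/4$. Under the same conditions we prove that (a) the exponent $\min(2^k\psi,2r)$ is attainable, without knowledge of $\psi$ or $r$; (b) no algorithm based on profile likelihood evaluations does better, so that exactly $\lfloor\log_2(1/\psi)\rfloor$ iterations are needed for efficiency; (c) matching bounds hold for any number of evaluations per iteration. If the least favorable curve is smooth, as in the Cox model with current status data, one iteration suffices for every $\psi>0$. Without an initial estimate, the number of evaluations needed is of exact order $\log\log n$.

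## 1. Introduction

Consider a model with a parameter of interest $\theta\in\Theta\subset\mathbb R^d$ and a nuisance parameter $\eta\in\mathcal H$. The maximum likelihood estimate (MLE) $\hat\theta_n$ maximizes

$$\log pl_n(\theta)=\sup_{\eta\in\mathcal H}\log lik_n(\theta,\eta).$$

This function usually has no closed form and need not be differentiable. Each of its values costs one nonparametric fit. One therefore proceeds as follows.

- I. Start from an estimate $\hat\theta_n^{(0)}$ with error $O_P(n^{-\psi})$.
- II. Fit the nuisance parameter at a few points near the current estimate.
- III. Update the estimate from the resulting values of $\log pl_n$, and return to II.

Cheng (2007, 2010) asked how many such iterations give an efficient estimate. For a nuisance rate $n^{-r}$, Theorem 2 of Cheng (2010) gives $\|\hat\theta_n^{(k)}-\hat\theta_n\|=O_P(n^{-S(\psi,r,k)})$, with an explicit exponent satisfying

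$$S(\psi,r,k)\le(3/2)^k\psi\wedge(r+1/4).$$

The resulting iteration count can diverge as $r\downarrow1/4$. The discussion of that theorem asserts that the limit $r+1/4$ cannot be improved without stronger assumptions.

This paper determines what those assumptions allow. We find that (a) the same iteration, with different step sizes, attains the exponent $2^k\psi\wedge2r$, which is strictly larger for every $k\ge1$; (b) both terms are optimal among all algorithms, randomized or not, that use boundedly many evaluations per iteration; (c) with $m$ evaluations per iteration the optimal error is $n^{-2^k\psi}m^{-(2^{k+1}-2)/d}\vee n^{-2r}$. The lower bounds hold in identifiable i.i.d. models that do not change with $n$. We also give a smoothness condition under which a single iteration is enough.

Several ingredients have precedents. Robinson (1988) showed that Newton steps double the error exponent for smooth criteria. Theorem 3 of Cheng (2010) does so for smooth semiparametric criteria with analytic derivatives. Andresen and Spokoiny (2016) analyze alternating maximization, which converges linearly. Hong, Mahajan and Nekipelov (2015) study small steps and higher order differences in extremum estimation. Our upper bound applies the sandwich argument of Murphy and van der Vaart (2000) between two arbitrary points, and our data-driven step follows Steffensen's classical idea (see Dennis and Schnabel, 1983). Hiding an optimum in nested regions is a standard device in oracle complexity (Nemirovski and Yudin, 1983). Arjevani, Shamir and Shiff (2019) prove a doubly logarithmic lower bound for high-dimensional convex optimization. Here the dimension is fixed, and the hard functions must be realized as profile likelihoods.

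Section 2 fixes notation. Section 3 contains the main upper and lower bounds. Section 4 treats regularized criteria and smooth least favorable curves, and Section 5 removes the initial estimate. The Appendix contains the proofs.

## 2. Preliminary

The observations $X_1,\dots,X_n$ are i.i.d. with law $P$, corresponding to $(\theta_0,\eta_0)$. The set $\Theta$ is compact and $\theta_0$ is an interior point. The efficient score $\tilde\ell_0$ is the score for $\theta$ minus its projection on the closed span of the nuisance scores. Its covariance $\tilde I_0$ is assumed nonsingular, with smallest eigenvalue $\lambda$. Put

$$\theta_n^\dagger=\theta_0+\tilde I_0^{-1}\mathbb P_n\tilde\ell_0,\qquad e(\theta)=\|\theta-\theta_n^\dagger\|,\qquad F_n=n^{-1}\log pl_n,$$

where $\mathbb P_n$ is the empirical measure. An estimate $T_n$ is *efficient* if $e(T_n)=o_P(n^{-1/2})$. It is *$n^\psi$-consistent* if $T_n-\theta_0=O_P(n^{-\psi})$. We always take $0<\psi\le1/2$.

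The least favorable curve is $\eta_*(\theta)=\arg\max_\eta P\log lik(\theta,\eta)$, when it exists. We write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, $v_i$ for the $i$-th unit vector, and $B(a,\rho)$ for a closed ball.

The notation $A\lesssim B$ means that $A\le K_nB$ with probability tending to one, where $K_n=O_P(1)$ does not depend on the free variables. A statement holds *locally* if it holds uniformly over $e(\theta)\le\epsilon_n$ for each deterministic sequence $\epsilon_n\to0$. Probabilities are outer probabilities where necessary.

## 3. Semiparametric Maximum Likelihood Estimation

Let $\hat\eta(\theta)$ maximize the likelihood for fixed $\theta$. We assume that, for some $1/4<r\le1/2$ and every random sequence $\tilde\theta_n\to_P\theta_0$,

$$\|\hat\eta(\tilde\theta_n)-\eta_0\|=O_P(\|\tilde\theta_n-\theta_0\|\vee n^{-r}).\tag{1}$$

Let $\mathcal M_r$ be the class of models, each with its true parameter, for which (1) and Conditions M1–M4 of the Appendix hold and $\hat\theta_n$ is consistent. These are the hypotheses of Theorem 2 of Cheng (2010). Under them, Theorem 2 of Cheng and Kosorok (2008) states that

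$$e(\hat\theta_n)=O_P(n^{-2r}).\tag{2}$$

Cheng's iteration is

$$\hat\theta_n^{(k+1)}=\hat\theta_n^{(k)}+\hat I_n(\hat\theta_n^{(k)},t_k)^{-1}\hat\ell_n(\hat\theta_n^{(k)},s_k),\tag{3}$$

where

$$[\hat\ell_n(\theta,s)]_i=\frac{F_n(\theta+sv_i)-F_n(\theta)}{s},$$

$$[\hat I_n(\theta,t)]_{ij}=-\frac{F_n(\theta+tv_i+tv_j)-F_n(\theta+tv_i)-F_n(\theta+tv_j)+F_n(\theta)}{t^2}.$$

One step uses at most $m_0=(d^2+5d+2)/2$ evaluations. If a step is undefined, the estimate is left unchanged.

The earlier analysis bounds the remainder of a quadratic expansion separately at each point, so a small $s$ appears to magnify the error. The next lemma shows that the remainders at nearby points cancel.

**Lemma 1.** *Let $R_n(\theta)=F_n(\theta)+\frac12(\theta-\theta_n^\dagger)^\top\tilde I_0(\theta-\theta_n^\dagger)$. For a model in $\mathcal M_r$, locally in $\theta_1$ and $\theta_2$,*

$$|R_n(\theta_2)-R_n(\theta_1)|\lesssim\|\theta_2-\theta_1\|\{e(\theta_1)^2+e(\theta_2)^2+n^{-2r}\}.$$

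Accordingly we take $s_k=1/n$, together with either of the rules

$$t_k=n^{-2^k\psi}\vee n^{-1/2},\tag{4}$$

$$t_k=\|\hat\ell_n(\hat\theta_n^{(k)},1/n)\|\vee n^{-1/2}.\tag{5}$$

Neither rule involves $r$. Under (4), all evaluations of a step can be made at once. Under (5), the score is computed first, and $\psi$ need not be known.

**Theorem 1.** *Consider a model in $\mathcal M_r$ and an $n^\psi$-consistent $\hat\theta_n^{(0)}$. Under either rule, for every fixed $k$,*

$$\|\hat\theta_n^{(k)}-\hat\theta_n\|=O_P\big(n^{-(2^k\psi\wedge2r)}\big).\tag{6}$$

*In particular, $\hat\theta_n^{(k)}$ is efficient for*

$$k\ge k^*=\lfloor\log_2(1/\psi)\rfloor .$$

*Under (5), suppose we report $\hat\theta_n^{(k+1)}$ for the first $k$ with $\|\hat\ell_n(\hat\theta_n^{(k)},1/n)\|\le n^{-1/4}/\log n$. This estimate is efficient, and with probability tending to one it uses at most $k^*$ iterations.*

Thus $k^*$ does not depend on the nuisance rate. Once $2^k\psi\ge2r$, the iterate satisfies the same second order bound (2) as the MLE.

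We next compare (3) with arbitrary algorithms. A *$(k,m_n)$-procedure* receives $n$, an initial estimate and an independent random seed. In each of $k$ rounds it chooses at most $m_n$ points of $\Theta$ and is told the values of $\log pl_n$ there. It then reports an estimate $T_n$. The points and $T_n$ may be any measurable functions of the information received so far, and may depend on $\psi$ and $r$. Define

$$\varrho_n=n^{-2^k\psi}\,m_n^{-(2^{k+1}-2)/d}\ \vee\ n^{-2r}.\tag{7}$$

**Theorem 2.** *Fix $d$, $\psi$, $r$, an integer $k\ge0$ and any integers $m_n\ge m_0$.*

*(i) There is a $(k,m_n)$-procedure with $\|T_n-\hat\theta_n\|=O_P(\varrho_n)$ for every model in $\mathcal M_r$ and every $n^\psi$-consistent initial estimate.*

*(ii) For each $\alpha\in(0,1)$ there is $c_0>0$ with the following property. For every $(k,m_n)$-procedure there are an identifiable model in $\mathcal M_r$, not depending on $n$, and an $n^\psi$-consistent initial estimate such that*

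$$\limsup_{n\to\infty}P(\|T_n-\hat\theta_n\|>c_0\varrho_n)\ge1-\alpha .$$

Combining Theorem 2 with (2) gives the exact iteration count.

**Corollary 1.** *Let $m_0\le m_n\asymp n^\beta$ with $\beta\ge0$. Some $(k,m_n)$-procedure is efficient for all models in $\mathcal M_r$ and all $n^\psi$-consistent initial estimates if and only if*

$$2^k\psi+(2^{k+1}-2)\beta/d>1/2 .$$

*For bounded $m_n$ this condition is $k\ge k^*$.*

**Remark 1.** Part (ii) remains true, with the same proof, if each evaluation also returns all derivatives of $\log pl_n$ that exist at that point. It is a worst-case statement over $\mathcal M_r$, proved with specially constructed models. It does not cover methods that inspect the raw data or $\hat\eta(\theta)$. Particular models may allow fewer iterations, as Section 4.2 shows.

*Examples 1 and 2: Cox model with current status data, and case-control mixture model.* These are Examples 1 and 2 of Cheng (2010), which belong to $\mathcal M_{1/3}$ and $\mathcal M_{1/2}$ under the assumptions given there. Table 1 lists the successive exponents of $\|\hat\theta_n^{(k)}-\hat\theta_n\|$ for $k=1,2,\dots$, up to their limit.

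*Table 1. Error exponents. The first efficient iterate is in bold.*

| Model | $\psi$ | Cheng (2010) | Theorem 1 |
|---|---|---|---|
| Cox | 1/2 | **7/12** | **2/3** |
| | 1/3 | 1/2, **7/12** | **2/3** |
| | 1/4 | 3/8, **25/48**, 7/12 | 1/2, **2/3** |
| | 1/7 | 3/14, 9/28, 27/56, **193/336**, 7/12 | 2/7, **4/7**, 2/3 |
| Mixture | 1/2 | **3/4** | **1** |
| | 1/3 | 1/2, **3/4** | **2/3**, 1 |
| | 1/4 | 3/8, **9/16**, 3/4 | 1/2, **1** |
| | 1/7 | 3/14, 9/28, 27/56, **81/112**, 3/4 | 2/7, **4/7**, 1 |

## 4. Semiparametric Estimation with a Generalized Profile Likelihood

Now let $\hat S_n(\theta)$ be the criterion obtained by inserting a nuisance estimate into the log-likelihood, possibly with a penalty. Kernel estimates, penalized estimates and $\hat S_n=\log pl_n$ are all allowed. Continuity of $\hat S_n$ is not required.

### 4.1. Estimation under Regularization

Lemma 1 uses exact maximization over $\eta$. Central differences give the same rate from a pointwise expansion alone, namely Condition I2 of Cheng (2010).

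**I2.** For some $1/4<r\le1/2$ and every random $u_n\to_P0$,

$$\frac{\hat S_n(\theta_0+u_n)-\hat S_n(\theta_0)}n=u_n^\top\mathbb P_n\tilde\ell_0-\tfrac12u_n^\top\tilde I_0u_n+O_P(\|u_n\|^3+n^{-2r}\|u_n\|).$$

**Theorem 3.** *Assume I2 and let $\hat\theta_n^{(0)}$ be $n^\psi$-consistent. Run (3) with $\hat S_n/n$ in place of $F_n$, with rule (4), and with score components*

$$\{\hat S_n(\theta+t_kv_i)-\hat S_n(\theta-t_kv_i)\}/(2nt_k).$$

*Then $e(\hat\theta_n^{(k)})=O_P(n^{-(2^k\psi\wedge2r)})$ for every fixed $k$.*

Cheng's Condition G for regularized criteria, with exponent $g$, implies I2 with $r=g$ (Cheng, 2010, Section 5). His construction with an analytic score and a numerical Hessian requires $\psi>1/2-g$. It takes eight iterations in his conditionally exponential example with $\psi=1/4$. Theorem 3 allows every $\psi>0$, uses no derivatives, and takes two iterations in that example.

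### 4.2. Smooth Least Favorable Curves

Put $S_n(\theta)=n\mathbb P_n\log lik(\theta,\eta_*(\theta))$. Let $p\ge2$ be an integer and $\mathcal N$ a neighborhood of $\theta_0$.

**S1.** The map $\theta\mapsto\log lik(\theta,\eta_*(\theta))(x)$ is $C^{p+1}$ on $\mathcal N$. Its derivatives of orders $2,\dots,p+1$ have a square integrable envelope. At $\theta_0$ its gradient is $\tilde\ell_0$ and its Hessian has mean $-\tilde I_0$.

**S2.** For some $1/4<r\le1/2$, $\ \sup_{\mathcal N}|\hat S_n-S_n|=O_P(n^{1-2r})$.

Only $S_n$ is assumed smooth. Choose $0<\nu<\psi$ and let $h_n=n^{-\nu}$. Evaluate $\hat S_n$ at the $\binom{d+p}{d}$ points

$$\hat\theta_n^{(0)}+h_nj/p,\qquad j\in\{0,1,\dots\}^d,\quad j_1+\dots+j_d\le p.$$

Let $Q_n$ be the unique interpolating polynomial of total degree at most $p$, and let $\tilde\theta_n$ maximize it over $B(\hat\theta_n^{(0)},h_n)$. This is a higher order form of Le Cam's quadratic fit to the log-likelihood (Le Cam and Yang, 2000). It uses a single round, whose size does not depend on $n$.

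**Theorem 4.** *Assume S1–S2 and let $\hat\theta_n^{(0)}$ be $n^\psi$-consistent. Then*

$$e(\tilde\theta_n)=O_P(n^{-p\nu}+n^{\nu-2r}).$$

*Hence one iteration is efficient if $\nu<\psi\wedge(2r-1/2)$ and $p>1/(2\nu)$.*

*Example 1, continued.* We observe an examination time $Y\in[y_0,y_1]$, a bounded covariate $Z$, and $\Delta=1\{T\le Y\}$. Given $Z$, the event time $T$ is independent of $Y$ and has cumulative hazard $e^{\theta^\top Z}\eta$. The set $\mathcal H$ consists of the nondecreasing functions from $[y_0,y_1]$ to $[0,M]$.

Assume that $\eta_0$ takes values in $(0,M)$ and has a continuous positive derivative. Assume also that $Z$ has a conditional density $f(z\mid y)$ with respect to a finite measure, with $f$ and $\partial_yf$ bounded and continuous in $y$.

**Corollary 2.** *In this model S1–S2 hold for $\hat S_n=\log pl_n$, with $r=1/3$ and every $p$. Thus one iteration gives an efficient estimate for every $\psi>0$.*

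For instance, if $d=1$ and $\psi=1/7$, take $\nu=2/15$ and $p=4$. Five simultaneous evaluations then give $e(\tilde\theta_n)=O_P(n^{-8/15})$.

## 5. Initial Estimate

The searches in Section 5 of Cheng (2010) obtain $n^\psi$-consistency from polynomially many evaluations. Rule (5) needs only consistency, so a much coarser search is enough. We use his uniqueness condition.

**I1.** For every random sequence $\theta_n\in\Theta$, $F_n(\theta_n)-F_n(\hat\theta_n)\to_P0$ implies $\theta_n\to_P\theta_0$.

**Theorem 5.** *(i) Consider a model in $\mathcal M_r$ satisfying I1. Let $\hat\theta_n^{(0)}$ maximize $F_n$ over a regular grid in $\Theta$ with of order $\log\log n$ points. Use rule (5) for $k=\lceil\log_2\log n\rceil$ iterations. Then $\|\hat\theta_n^{(k)}-\hat\theta_n\|=O_P(n^{-2r})$, at a total cost of $O(\log\log n)$ evaluations.*

*(ii) There is a constant $C_d$ with the following property. If a procedure has no initial estimate and makes at most $\log_2\log n-C_d$ evaluations for infinitely many $n$, then it is not efficient in some model of $\mathcal M_r$ satisfying I1.*

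## APPENDIX

### A.1. Conditions M1–M4 on the Least Favorable Submodel

For $\tau,\theta$ near $\theta_0$ there are submodels $\tau\mapsto\eta_\tau(\theta,\eta)\in\mathcal H$ with $\eta_\theta(\theta,\eta)=\eta$. Put $\ell(\tau,\theta,\eta)=\log lik(\tau,\eta_\tau(\theta,\eta))$. Dots denote derivatives in $\tau$, and $\ell_{\tau\theta}=\partial_\theta\dot\ell$. As in Cheng and Kosorok (2008, Section 2), the submodel is least favorable and satisfies the usual information identities:

$$\dot\ell(\theta_0,\theta_0,\eta_0)=\tilde\ell_0,\quad P\ddot\ell(\theta_0,\theta_0,\eta_0)=-\tilde I_0,\quad P\ell_{\tau\theta}(\theta_0,\theta_0,\eta_0)=0.\tag{A.1}$$

The following conditions hold in a neighborhood of $(\theta_0,\theta_0,\eta_0)$.

**M1.** The derivatives of $\ell$ in $(\tau,\theta)$ up to order three have integrable envelopes. The maps $\eta\mapsto\ddot\ell(\theta_0,\theta_0,\eta)$ and $\eta\mapsto\ell_{\tau\theta}(\theta_0,\theta_0,\eta)$ have bounded Fréchet derivatives. We use the latter only through the consequence that their means change by $O(\|\eta-\eta_0\|)$.

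**M2.** $P\dot\ell(\theta_0,\theta_0,\eta)=O(\|\eta-\eta_0\|^2)$.

**M3.** For every $\tilde\theta_n\to_P\theta_0$,
$$\mathbb G_n\{\dot\ell(\theta_0,\theta_0,\hat\eta(\tilde\theta_n))-\tilde\ell_0\}=O_P(n^{1/2-2r}\vee n^{1/2-r}\|\tilde\theta_n-\theta_0\|).$$

**M4.** The classes of functions $\ddot\ell$ and $\ell_{\tau\theta}$ are Donsker. The class of third derivatives in $\tau$ is Glivenko–Cantelli.

Since (1) and M3 hold for every consistent sequence, they hold locally. Indeed, apply them at a point of the shrinking ball where the ratio of the two sides is at least the smaller of $n$ and half its supremum.

### A.2. Proof of Lemma 1

Let $u=\|\tau-\theta_0\|+\|\theta-\theta_0\|+n^{-r}$ and $\hat\eta=\hat\eta(\theta)$. Locally, (1) gives $\|\hat\eta-\eta_0\|\lesssim u$. By M2 and M3,

$$\|\mathbb P_n\dot\ell(\theta_0,\theta_0,\hat\eta)-\mathbb P_n\tilde\ell_0\|\lesssim u^2 .$$

By M1, M4, (A.1) and $n^{-1/2}\le u$,

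$$\|\mathbb P_n\ddot\ell(\theta_0,\theta_0,\hat\eta)+\tilde I_0\|+\|\mathbb P_n\ell_{\tau\theta}(\theta_0,\theta_0,\hat\eta)\|\lesssim u .$$

Expand $\dot\ell$ in its first two arguments about $(\theta_0,\theta_0)$, keeping $\hat\eta$ fixed. The envelopes in M1 bound the remainder, and we obtain

$$\|\mathbb P_n\dot\ell(\tau,\theta,\hat\eta(\theta))+\tilde I_0(\tau-\theta_n^\dagger)\|\lesssim u^2\lesssim e(\tau)^2+e(\theta)^2+n^{-2r}.\tag{A.2}$$

Since $F_n(\theta_2)$ is a supremum over $\mathcal H$,

$$\begin{aligned}F_n(\theta_2)-F_n(\theta_1)&\ge\mathbb P_n\{\ell(\theta_2,\theta_1,\hat\eta(\theta_1))-\ell(\theta_1,\theta_1,\hat\eta(\theta_1))\}\\&=\int_0^1(\theta_2-\theta_1)^\top\mathbb P_n\dot\ell\big(\theta_1+z(\theta_2-\theta_1),\theta_1,\hat\eta(\theta_1)\big)\,dz .\end{aligned}$$

Inserting (A.2) gives the required lower bound on $R_n(\theta_2)-R_n(\theta_1)$. Interchanging $\theta_1$ and $\theta_2$ gives the upper bound. $\square$

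### A.3. Useful Lemmas

Lemma A.1 serves the upper bounds, and Lemmas A.2–A.4 serve the lower bounds.

**Lemma A.1.** *For a model in $\mathcal M_r$, locally and with probability tending to one,*

$$\tfrac\lambda2e(\theta)-n^{-1/2}\le\|\hat\ell_n(\theta,1/n)\|\le2\|\tilde I_0\|e(\theta)+n^{-1/2}.\tag{A.3}$$

*Let $\theta^+=\theta+\hat I_n(\theta,t)^{-1}\hat\ell_n(\theta,1/n)$ and $\epsilon_n\to0$. Uniformly over $n^{-1/2}\le t\le\epsilon_n$ and $e(\theta)\lesssim t$,*

$$e(\theta^+)\lesssim t^2+n^{-2r}.\tag{A.4}$$

*Proof.* The forward difference of the quadratic part of $F_n$ differs from its gradient by $O(1/n)$. Lemma 1 therefore gives

$$\|\hat\ell_n(\theta,1/n)+\tilde I_0(\theta-\theta_n^\dagger)\|\lesssim e(\theta)^2+n^{-2r}.\tag{A.5}$$

This implies (A.3), because $n^{-2r}=o(n^{-1/2})$.

Second differences are exact for quadratics. A second difference of $R_n$ is the difference of two increments of length $t$. Hence, for $e(\theta)\lesssim t$,

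$$\|\hat I_n(\theta,t)-\tilde I_0\|\lesssim t+n^{-2r}/t.\tag{A.6}$$

The right side tends to zero uniformly, so $\|\hat I_n^{-1}\|\le2/\lambda$ with probability tending to one. Now (A.4) follows from the identity

$$\theta^+-\theta_n^\dagger=\hat I_n^{-1}\big[(\hat I_n-\tilde I_0)(\theta-\theta_n^\dagger)+\{\hat\ell_n+\tilde I_0(\theta-\theta_n^\dagger)\}\big].\qquad\square\tag{A.7}$$

**The form of the hard models.** Let $\Theta=B(0,1)$, and let $\mathcal H$ be a compact subset of a Hilbert space containing $\eta_0=0$. To each $\eta$ attach a vector $b(\eta)\in\mathbb R^d$, a finitely supported sequence $\zeta(\eta)$ and a number $c(\eta)\ge0$. All three vanish at $\eta=0$. We require that $\eta\mapsto(b,\zeta)$ be injective, and that

$$\|b(\eta)\|\le\|\eta\|^2,\qquad c(\eta)=O(\|\eta\|^3),\qquad c(\eta)>0\ \text{ if }b(\eta)\ne0.\tag{A.8}$$

An observation $X=(Y,Z,W)$ has three independent components.

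- $Y\sim N_d(\theta-b(\eta),I)$.
- $Z$ is a sequence of independent normal variables with unit variances and mean $\zeta(\eta)$.
- $W$ equals a symbol $*$ with probability $\exp(-c(\eta))$, and is otherwise $N_d(b(\eta),I)$.

The law of $(Z,W)$ determines $\eta$, so the model is identifiable. By (A.8), every nuisance score at $\eta_0$ is a function of $Z$. Hence $\tilde\ell_0=Y-\theta_0$ and $\tilde I_0=I$.

Under $P$ we have $W=*$ almost surely. Taking densities for $Z$ with respect to its law under $P$, and writing $x=\theta-\bar Y$,

$$n^{-1}\log lik_n(\theta,\eta)=C_n-\tfrac12\|x-b\|^2+\langle\bar Z,\zeta\rangle-\tfrac12\|\zeta\|^2-c,\tag{A.9}$$

where $C_n$ depends only on the residuals $Y_i-\bar Y$.

Take $\eta_\tau(\theta,\eta)=\eta$. Then $\dot\ell=Y-\tau+b(\eta)$, $\ddot\ell=-I$, and all other derivatives in $(\tau,\theta)$ vanish. Thus (A.1), M2 and M4 hold, and the left side of M3 is zero. Condition M1 holds if $P\sup_\eta|\langle Z,\zeta(\eta)\rangle|<\infty$. For each model below it remains only to check this bound, (1), and consistency.

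**The first family.** Let $\kappa=1/100$ and $\phi(x)=\frac12\|x\|^2-\kappa\|x\|^3$. Fix a smooth function $\chi$ equal to one on $B(0,1/2)$ and to zero outside $B(0,1)$. For a constant $\epsilon_0\le1/2$, take positive numbers satisfying

$$\delta_0=1/4,\qquad\rho_l\le\delta_{l-1},\qquad\delta_l\le\epsilon_0\rho_l^2\quad(l\ge1).\tag{A.10}$$

Given $U_0,U_1,\dots\in B(0,1)$, define

$$a_0=0,\qquad a_{l+1}=a_l+\delta_lU_l,\qquad\theta_0=\lim a_l,\qquad B_l=B(a_l,\rho_l).$$

Since $\delta_{l+1}\le\delta_l/4$, we have $\|\theta_0\|\le1/3$ and $\|\theta_0-a_l\|\le2\delta_l$. Also $B_{l+1}\subset B(a_l,2\delta_l)\subset B(a_l,\rho_l/4)$, so the balls $B_l$ decrease to $\{\theta_0\}$. Put $\Psi_1(y)=\phi(y-a_1)$ and

$$\Psi_{l+1}(y)=\Psi_l(y)+\chi\Big(\frac{y-a_l}{\rho_l}\Big)\{\phi(y-a_{l+1})-\phi(y-a_l)\}.\tag{A.11}$$

By induction, $\Psi_{l+1}=\phi(\cdot-a_{l+1})$ on $B(a_l,\rho_l/2)$. The limit $\Psi=\lim\Psi_l$ therefore exists and vanishes at $\theta_0$. Moreover,

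$$\Psi=\Psi_l\ \text{ outside }B_l,\qquad\Psi_l\text{ depends only on }a_1,\dots,a_l.\tag{A.12}$$

**Lemma A.2.** *There is $\epsilon_0>0$, depending only on $d$ and $\chi$, such that each such construction yields an identifiable model in $\mathcal M_{1/2}\subset\mathcal M_r$ with true value $\theta_0$. The model satisfies I1. With $\xi=\bar Y-\theta_0$, on the event $\|\xi\|\le1/2$,*

$$F_n(\theta)=C_n-\Psi(\theta-\xi)\quad(\theta\in\Theta),\qquad\hat\theta_n=\theta_0+\xi.\tag{A.13}$$

*Proof.* Fix $y\ne\theta_0$, and let $l\ge1$ be the first index with $\|y-a_l\|\ge\rho_l/2$. Near $y$ we have $\Psi=\phi(\cdot-a_l)+E_l$, where $E_l$ is the last term of (A.11).

On $B_l$, the difference in braces in (A.11) is $O(\delta_l\rho_l)$. Its first two derivatives are $O(\delta_l)$, since $\nabla^2\phi$ is Lipschitz. Thus, for $j=0,1,2$,

$$\|\nabla^jE_l(y)\|\le C\delta_l\rho_l^{1-j}\le C'\epsilon_0\|y-a_l\|^{3-j}.$$

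The eigenvalues of $I-\nabla^2\phi(x)$ lie in $[3\kappa\|x\|,6\kappa\|x\|]$. Also $\|\theta_0-a_l\|\le2\epsilon_0\rho_l^2\le\epsilon_0\|y-a_l\|$. For small $\epsilon_0$, the function $h(x)=\frac12\|x\|^2-\Psi(\theta_0+x)$ therefore satisfies

$$\kappa\|x\|I\preceq\nabla^2h(x)\preceq8\kappa\|x\|I\qquad(x\ne0).\tag{A.14}$$

The same representation gives $h(x)=O(\|x\|^2)$ and $\nabla h(x)=O(\|x\|)$ near zero. Hence $h$ is $C^2$ and strictly convex, with $h(0)=0$ and $\|\nabla h(x)\|\le4\kappa\|x\|^2$.

Take $\mathcal H=B(0,2)$, $\zeta=0$, and

$$b(\eta)=\nabla h(\eta),\qquad c(\eta)=\eta^\top\nabla h(\eta)-h(\eta)-\tfrac12\|\nabla h(\eta)\|^2 .$$

Since $\eta^\top\nabla h(\eta)-h(\eta)=\int_0^1z\,\eta^\top\nabla^2h(z\eta)\eta\,dz$, (A.14) gives, for $0<\|\eta\|\le2$,

$$0<\kappa\|\eta\|^3/3-8\kappa^2\|\eta\|^4\le c(\eta)\le\|\eta\|^3 .$$

Thus (A.8) holds, and $b$ is injective by strict convexity. Expression (A.9) becomes

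$$C_n-\tfrac12\|x\|^2+h(\eta)+\nabla h(\eta)^\top(x-\eta).$$

If $\|\xi\|\le1/2$, then $\bar Y\in\Theta$ and $x\in\mathcal H$. By strict convexity the unique maximizer is $\hat\eta(\theta)=x=\theta-\bar Y$. This proves (1) with $r=1/2$, and the formula for $F_n$.

Finally, $\Psi(\theta_0+x)\ge\frac12\|x\|^2-\frac43\kappa\|x\|^3\ge\frac14\|x\|^2$ for $\|x\|\le2$. Hence $\hat\theta_n=\bar Y$, and I1 holds. $\square$

Now let the $U_l$ be independent and uniform on $B(0,1)$. Let $\mathbf P$ denote the joint law of the random model, the data and the seed. The errors $Y_i-\theta_0$ are independent of the $U_l$.

**Lemma A.3.** *Suppose a $(k,m)$-procedure receives $a_0,\dots,a_L$ and all the errors $Y_i-\theta_0$ in place of an initial estimate. Then*

$$\mathbf P\big(\|T_n-\hat\theta_n\|\le\rho_{L+k+1},\ \|\xi\|\le\tfrac12\big)\le m\sum_{i=1}^k\Big(\frac{\rho_{L+i}}{\delta_{L+i-1}}\Big)^d+\Big(\frac{2\rho_{L+k+1}}{\delta_{L+k}}\Big)^d .$$

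*Proof.* Condition on the given information and the seed. Consider a simulated run in which round $i$ is answered by $C_n-\Psi_{L+i}(\cdot-\xi)$. By induction, its points in round $i$ depend only on $a_0,\dots,a_{L+i-1}$. Its output $T'$ depends only on $a_0,\dots,a_{L+k}$.

Given the earlier centers, $a_{L+i}$ is uniform on a ball of radius $\delta_{L+i-1}$. So the probability that some point of round $i$ lies in $\xi+B_{L+i}$ is at most $m(\rho_{L+i}/\delta_{L+i-1})^d$. If this happens in no round, the simulated and actual runs coincide, by (A.12) and (A.13).

Since $\theta_0\in B_{L+k+1}$, the event $\|T'-\hat\theta_n\|\le\rho_{L+k+1}$ forces $a_{L+k+1}\in B(T'-\xi,2\rho_{L+k+1})$. The probability of this is at most the last term of the bound. $\square$

**The second family.** The next lemma produces the term $n^{-2r}$.

**Lemma A.4.** *Given $r$, $k$ and $(m_n)$, there is a random identifiable model in $\mathcal M_r$ with the following property. For each $\alpha>0$ there is $c_0>0$ such that every $(k,m_n)$-procedure started from $\bar Y$ satisfies*

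$$\limsup_n\mathbf P(\|T_n-\hat\theta_n\|\le c_0n^{-2r})\le\alpha .$$

*Proof. Construction.* For $j\ge1$ let $\sigma_j=2^{-rj}$ and $N_j=\lceil2^j\sigma_j^2\rceil\le2^{j+1}\sigma_j^2$. Split the coordinates of $Z$ into blocks of sizes $N_j$, and write $\bar Z_j$ for block $j$ of $\bar Z$. Let $\theta_0=0$ and $\mathcal H=\{0\}\cup\bigcup_j\mathcal H_j\subset\ell^2\times\mathbb R^d$, where

$$\mathcal H_j=\{(\zeta,b):\zeta\text{ is supported on block }j,\ \|\zeta\|=\sigma_j,\ \|b\|\le\sigma_j^2\}.$$

Let the $\omega_j$ be independent and uniform on $B(0,\sigma_j^2)$. Put $M_j=(k+1)\max_{n\le4^j}m_n$ and $w_j=\sigma_j^2/(jM_j)$. On $\mathcal H_j$ define

$$c=w_j^2+w_j\min(\|b-\omega_j\|,w_j).$$

Then (A.8) holds. The true law of the data does not depend on the $\omega_j$. We have

$$E\,\sigma_j\|\bar Z_j\|\le\sigma_j\sqrt{N_j/n}\le\sqrt{2/n}\;2^{(1/2-2r)j},\tag{A.15}$$

which is summable because $r>1/4$. This gives the envelope in M1. It also shows that (A.9) is almost surely continuous on the compact set $\Theta\times\mathcal H$, so its maximizers exist.

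Put $G_j=\sigma_j\|\bar Z_j\|-\sigma_j^2/2$ and $\Phi_j(x)=\min_{\|b\|\le\sigma_j^2}\{\frac12\|x-b\|^2+c\}$. Then

$$F_n(\theta)=C_n+\max\Big[-\tfrac12\|x\|^2,\ \sup_j\{G_j-\Phi_j(x)\}\Big].\tag{A.16}$$

The minimum of $\Phi_j$ is $w_j^2$, attained only at $\omega_j$. If $\pi_j$ is the projection on $B(0,\sigma_j^2)$, then

$$\Phi_j(x)=\tfrac12\|x-\pi_jx\|^2+2w_j^2\qquad\text{whenever }\|\pi_jx-\omega_j\|>3w_j.\tag{A.17}$$

To see this, use $\|x-b\|^2\ge\|x-\pi_jx\|^2+\|\pi_jx-b\|^2$. If $\|b-\omega_j\|<w_j$, then $\frac12\|\pi_jx-b\|^2>2w_j^2$. Otherwise $c=2w_j^2$. Equality in (A.17) is attained at $b=\pi_jx$.

*The nuisance rate.* Markov's inequality gives $P(\|\bar Z_j\|\ge\sigma_j/4)\le32\cdot2^j/n$. Hence, for $A\ge3$, with probability at least $1-64/A$,

$$G_j<-\sigma_j^2/4\qquad\text{for all }j\text{ with }2^j\le n/A.\tag{A.18}$$

For $\|x\|\le1/4$, the value of (A.9) on $\mathcal H_j$ exceeds its value at $\eta=0$ by at most $G_j+\sigma_j^2/4$. So (A.18) implies $\|\hat\eta(\theta)\|\le2(A/n)^r$ for all such $x$. This proves (1).

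*The MLE.* Choose $i$ with $An\le2^i<2An$. The chi-square Chernoff bound gives

$$P(\|\bar Z_i\|<\sigma_i)\le P(\chi^2_{N_i}\le N_i/A)\le(3/A)^{1/2}.$$

Outside this event, for large $n$,

$$G_i-w_i^2\ge\sigma_i^2/4\ge(2An)^{-2r}/4 .$$

On the other hand, (A.15) gives $E\sum_{2^j>A'n}G_j^+\le C_r(A')^{1/2-2r}n^{-2r}$.

Choose first $A$ and then $A'$ large. For large $n$, there is then an event $\mathcal E_n$ of probability at least $1-\alpha/2$, determined by the data, on which $\|\bar Y\|\le1/4$ and $G_j-w_j^2$ has a positive maximum at an index $J$ satisfying

$$n/A<2^J\le A'n .$$

This index is almost surely unique, because the $G_j$ are independent and have densities. As $\|\omega_J\|<3/4$, (A.16) gives $\hat\theta_n=\bar Y+\omega_J$ on $\mathcal E_n$. Since $\alpha$ is arbitrary, $\hat\theta_n$ is consistent for every choice of the $\omega_j$. Thus the model is in $\mathcal M_r$.

*The lower bound.* Condition on data in $\mathcal E_n$, on the seed, and on $\omega_j$ for $j\ne J$. Then $\omega_J$ is still uniform. Simulate the procedure with $\Phi_J$ replaced everywhere by the right side of (A.17). The simulated points and output do not depend on $\omega_J$.

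For large $n$ we have $n\le4^J$, so there are at most $M_J$ points. By (A.17), the simulated and actual runs differ with probability at most

$$M_J(3w_J/\sigma_J^2)^d\le3^d/J,$$

which tends to zero uniformly on $\mathcal E_n$. The simulated output lies within $\gamma\sigma_J^2$ of $\bar Y+\omega_J$ with probability at most $\gamma^d$. Take $\gamma^d=\alpha/2$ and $c_0=\gamma(A')^{-2r}$. $\square$

### A.4. Proof of Theorem 1

Write $e_k=e(\hat\theta_n^{(k)})$. We show by induction that $e_k=O_P(n^{-(2^k\psi\wedge2r)})$, which holds for $k=0$.

Under (4), the induction hypothesis gives $e_k=O_P(t_k)$, and (A.4) completes the step.

Under (5), inequality (A.3) gives $\lambda e(\theta)/4\le t\le2\|\tilde I_0\|e(\theta)+n^{-1/2}$ locally. So (A.4) yields

$$e(\theta^+)\lesssim e(\theta)^2\vee n^{-2r}\qquad\text{locally},\tag{A.19}$$

which again completes the step. Together with (2), this proves (6). The smallest $k$ with $2^k\psi>1/2$ is $k^*$.

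Since $2^{k^*-1}\psi>1/4$, (A.3) shows that the stopping test is passed by index $k^*-1$, with probability tending to one. At the index $k$ where it is first passed, (A.3) gives $e_k=o_P(n^{-1/4})$. By (A.19), $e_{k+1}=o_P(n^{-1/2})$. $\square$

### A.5. Proof of Theorem 2

(i) Let $q$ be the largest integer with $(2q-1)^dm_0\le m_n$, so that $q\asymp m_n^{1/d}$. Define

$$\Gamma=\{i/(q-|i|):i\in\mathbb Z,\ |i|<q\}.$$

Every real $z$ is within $(1+|z|)^2/q$ of a point of $\Gamma$ of no larger modulus. To find this point, round $qz/(1+|z|)$ toward zero and apply the mean value theorem to $u\mapsto u/(1-|u|)$.

Suppose the current estimate $\theta$ has $e(\theta)=O_P(\delta)$ for a known $\delta\to0$. The candidates are the points $\theta+\delta z$ with $z\in\Gamma^d$ and $\|z\|\le\delta^{-1/2}$. They all lie in a shrinking ball, and the best of them has error $O_P(\delta/q)$.

In one round, compute $\hat\ell_n(\cdot,1/n)$ and $\hat I_n(\cdot,t)$ at every candidate, with $t=(\delta/q)\vee n^{-1/2}$. By (A.3), the candidate with the smallest $\|\hat\ell_n\|$ has error $O_P(t)$. By (A.4), its Newton update has error $O_P((\delta/q)^2\vee n^{-2r})$. Iterating $k$ times from $\delta=n^{-\psi}$ and using (2) proves (i).

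(ii) Suppose first that the first term in (7) is at least the second for infinitely many $n$. Choose $\gamma\in(0,1)$ with $5^d(k+2^d)\gamma^d\le\alpha$. We define the scales in (A.10) in consecutive groups, starting with $L=1$ and $\rho_1=1/4$.

Given $\rho_L$, choose one of these sample sizes $n$, larger than those already used, with $n^{-\psi}\le\epsilon_0\rho_L^2$. Put $\delta_L=n^{-\psi}$ and

$$\rho_{L+i}=\gamma m_n^{-1/d}\delta_{L+i-1},\quad\delta_{L+i}=\epsilon_0\rho_{L+i}^2\quad(1\le i\le k),\qquad\rho_{L+k+1}=\gamma\delta_{L+k}.$$

Then repeat with $L+k+1$ in place of $L$. For each chosen $n$,

$$\rho_{L+k+1}=c_0\varrho_n,\qquad c_0=\gamma(\epsilon_0\gamma^2)^{2^k-1}.$$

Use the model of Lemma A.2. Let the initial estimate be $\bar Y$, rounded down coordinatewise to $n^{-\psi}\mathbb Z^d$. It is $n^\psi$-consistent.

For a chosen $n$ we have $\bar Y\in B(a_L+\xi,2n^{-\psi})$. The initial estimate is therefore one of at most $5^d$ points determined by $a_L$ and $\xi$. Apply Lemma A.3 to the procedure started at each of these points and add the bounds. This gives

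$$\mathbf P(\|T_n-\hat\theta_n\|\le c_0\varrho_n)\le5^d(k+2^d)\gamma^d+\mathbf P(\|\xi\|>1/2)\le\alpha+o(1)$$

along the chosen sample sizes.

In the remaining case, $\varrho_n=n^{-2r}$ for all large $n$, and Lemma A.4 gives the same bound.

In both cases the law of the random model does not depend on $n$. By Fatou's lemma, the average over models of $\liminf_nP(\|T_n-\hat\theta_n\|\le c_0\varrho_n)$ is at most $\alpha$. Hence this lower limit is at most $\alpha$ for some fixed model. $\square$

### A.6. Proof of Theorem 3

Suppose $e(\hat\theta_n^{(k)})=O_P(t)$, where $t=t_k\ge n^{-1/2}$. The finitely many evaluation points are then within $O_P(t)$ of $\theta_0$. At each of them the remainder in I2 is $O_P(t^3+n^{-2r}t)$.

Central first differences and the second differences are exact for quadratics. The score error in (A.5) is therefore $O_P(t^2+n^{-2r})$, and (A.6) holds. By (A.7), $e(\hat\theta_n^{(k+1)})=O_P(t^2+n^{-2r})$. Induction completes the proof. $\square$

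### A.7. Proof of Theorem 4

Let $B=B(\hat\theta_n^{(0)},h_n)$. Since $\nu<\psi$, we have $\theta_n^\dagger\in B\subset\mathcal N$ with probability tending to one. Let $V_n$ be the Taylor polynomial of degree $p$ of $S_n/n$ at $\hat\theta_n^{(0)}$.

By S1 and S2, $Q_n-V_n=O_P(h_n^{p+1}+n^{-2r})$ at the nodes. After rescaling $B$ to the unit ball, the maximum modulus over the nodes is a fixed norm on polynomials of degree at most $p$. Equivalence of norms gives

$$\sup_B\|\nabla Q_n-\nabla V_n\|\lesssim h_n^p+n^{-2r}/h_n .$$

By S1, $\sup_B\|\nabla V_n-\nabla S_n/n\|\lesssim h_n^p$. A Taylor expansion at $\theta_0$ and the central limit theorem give

$$\|\nabla S_n(\theta)/n+\tilde I_0(\theta-\theta_n^\dagger)\|\lesssim e(\theta)^2+n^{-1}\qquad(\theta\in B).$$

As $\tilde\theta_n$ maximizes $Q_n$ on the convex set $B$, we have $\nabla Q_n(\tilde\theta_n)^\top(\theta_n^\dagger-\tilde\theta_n)\le0$. Combining these facts,

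$$\lambda e(\tilde\theta_n)^2\lesssim e(\tilde\theta_n)\{e(\tilde\theta_n)^2+h_n^p+n^{-2r}/h_n\}.$$

The cubic term can be absorbed on the left because $e(\tilde\theta_n)\le2h_n\to0$. $\square$

### A.8. Proof of Corollary 2

The log-likelihood is $\mathcal L(\theta,\eta(Y))$, where

$$\mathcal L(\theta,u)=\Delta\log\{1-\exp(-ue^{\theta^\top Z})\}-(1-\Delta)ue^{\theta^\top Z}.$$

It is concave in $u$. The function $\bar{\mathcal L}(\theta,u,y)=E[\mathcal L(\theta,u)\mid Y=y]$ is infinitely differentiable in $(\theta,u)$ for $u>0$, and these derivatives are $C^1$ in $(\theta,u,y)$. Because $P(\Delta=1\mid Y,Z)$ is bounded away from zero, $\partial_u^2\bar{\mathcal L}\le-c_1<0$ for $0<u\le M$. Also $\partial_u\bar{\mathcal L}(\theta_0,\eta_0(y),y)=0$.

*Condition S1.* By the implicit function theorem and compactness of $[y_0,y_1]$, the equation $\partial_u\bar{\mathcal L}=0$ has a unique solution $u_\theta(y)\in[c_2,M-c_2]$ for $\theta$ in a small closed ball $\mathcal N$. It is $C^1$ in $(\theta,y)$, and its derivatives in $\theta$ of each order are bounded.

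Since $\eta_0'>0$, we may shrink $\mathcal N$ so that $\partial_yu_\theta>0$. Thus $u_\theta\in\mathcal H$ and $\eta_*(\theta)=u_\theta$. Implicit differentiation and the conditional information identities show that the score of this curve at $\theta_0$ is

$$\partial_\theta\mathcal L-\partial_u\mathcal L\,\frac{E[\partial_u\mathcal L\,\partial_\theta\mathcal L\mid Y]}{E[(\partial_u\mathcal L)^2\mid Y]}.$$

This is the efficient score (Huang, 1996). The curve is a smooth parametric submodel through $P$ with bounded log-likelihood derivatives. Its mean Hessian is therefore $-\tilde I_0$, and S1 holds for every $p$.

*Condition S2.* For $\theta\in\mathcal N$ and $\eta\in\mathcal H$, put $\bar\eta=(\eta+u_\theta)/2$ and

$$g=\mathcal L(\theta,\bar\eta(Y))-\mathcal L(\theta,u_\theta(Y)).$$

Let $\mathcal G$ be the class of these functions. By concavity,

$$0\le F_n(\theta)-S_n(\theta)/n\le2\sup_{\mathcal G}\mathbb P_ng .$$

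Each $\bar\eta$ is monotone with values in $[c_2/2,M]$, where $\mathcal L$ is Lipschitz in $(\theta,u)$. Hence $\mathcal G$ is uniformly bounded, and strong concavity gives $Pg\le-c_3Pg^2$.

Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), and therefore so does $\mathcal G$. Its bracketing integral satisfies $J_{[\,]}(v)\le C\sqrt v$ for bounded $v$. Lemma 3.4.2 of the same book gives

$$E\sup_{Pg^2\le v^2}|\mathbb G_ng|\le C\sqrt v\Big(1+\frac{\sqrt v}{v^2\sqrt n}\Big)\le C'\sqrt v\qquad(v\ge n^{-1/3}).$$

Consider the shell $v/2<(Pg^2)^{1/2}\le v$, where $v=2^jn^{-1/3}$. If some $g$ in it has $\mathbb P_ng>0$, then $\mathbb G_ng\ge c_3\sqrt n\,v^2/4$. By Markov's inequality this has probability at most $C2^{-3j/2}$.

Summing over $j>j_0$, outside an event of probability $C2^{-3j_0/2}$ every $g$ with $\mathbb P_ng>0$ has $(Pg^2)^{1/2}\le2^{j_0}n^{-1/3}$. Over this subclass, $\sup\mathbb P_ng\le n^{-1/2}\sup|\mathbb G_ng|=O_P(n^{-2/3})$. As $j_0$ is arbitrary, S2 holds with $r=1/3$. $\square$

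### A.9. Proof of Theorem 5

(i) The grid point nearest to $\theta_0$ converges to $\theta_0$. By Lemma 1, its value of $F_n$ is $F_n(\hat\theta_n)+o_P(1)$. The same then holds for the grid maximizer, which is consistent by I1.

Choose $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$ and $P(e_0\le\epsilon_n)\to1$. Let $K_n\ge1$ be the factor in (A.19) on the ball $e(\theta)\le\epsilon_n$. With probability tending to one, $K_n\epsilon_n\le1/3$ and $K_n^2n^{-2r}\le n^{-1/2}$. The iterates then remain in this ball, and induction gives

$$e_k\le K_n^{-1}3^{-2^k}\vee K_nn^{-2r}\qquad\text{for all }k .$$

For $k\ge\log_2\log n$ the first term is at most $1/n$. Now use (2).

(ii) In (A.10) take $\rho_l=2^{-l-3}\delta_{l-1}$ and $\delta_l=\epsilon_0\rho_l^2$. Then $\log(1/\rho_{l+1})=2\log(1/\rho_l)+O(l)$, so $\rho_l\ge\exp(-C2^l)$. For a suitable $C_d$, the inequality $k\le\log_2\log n-C_d$ therefore implies $\rho_{k+1}\ge n^{-1/2}$.

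A procedure making at most $k$ evaluations is a $(k,1)$-procedure. Lemma A.3 with $L=0$ gives

$$\mathbf P(\|T_n-\hat\theta_n\|\le n^{-1/2})\le\sum_{i\ge1}2^{-i-3}+\tfrac18+o(1)=\tfrac14+o(1)$$

along the sample sizes in question. By Fatou's lemma, $T_n-\hat\theta_n$ is not $o_P(n^{-1/2})$ in some fixed model of Lemma A.2. By (2), $T_n$ is not efficient in that model. $\square$
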